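\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}[prop]{Assumption}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\d}{\mathrm d}
\newcommand{\iu}{\mathrm i}
\newcommand{\1}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bphi}{\boldsymbol\phi}
\allowdisplaybreaks

\title{Optimal volatility estimation for stochastic PDEs\\ without smoothness assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear parabolic stochastic partial differential equation (SPDE) with time-varying volatility is observed at $n$ times and $m$ spatial points. The known central limit theorems for the integrated volatility need a volatility at least as regular as a Brownian motion, and smoother still when $m$ grows. For $m=\mathcal O(n^\rho)$, $\rho<1/2$, and an unknown differential operator, we construct an explicit estimator that satisfies a feasible central limit theorem for every predictable volatility bounded away from zero and infinity. Its rate is $(mn)^{-1/2}(\log n/\log\log n)^{3/2}$, and we prove that this rate, including the logarithms, is optimal. More generally, we determine the minimax rate for every H\"older index $\alpha\in[0,1]$. The parametric rate is attainable if and only if $m=\mathcal O(n^{2\alpha-1})$. On dense spatial grids the minimax rate is $n^{-3/4}(\log n)^{1/4}$ for all $\alpha<3/4$.

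\medskip\noindent\emph{Keywords:} high-frequency data, stochastic partial differential equation, integrated volatility, minimax rate, realized kernel

\noindent\emph{MSC:} 62M10, 60H15, 62C20
\end{abstract}

\section{Introduction}
\subsection{Overview}

For a continuous martingale, the sum of squared increments estimates the integrated volatility at the parametric rate, however irregular the bounded volatility is. We ask how much of this robustness survives for the SPDE
\begin{equation}\label{spde}
\d X_t(y)=\Big(\theta_2\frac{\partial^2X_t(y)}{\partial y^2}+\theta_1\frac{\partial X_t(y)}{\partial y}+\theta_0X_t(y)\Big)\d t+\sigma_t\,\d B_t(y),\qquad (t,y)\in[0,1]^2,
\end{equation}
with $X_t(0)=X_t(1)=0$, $X_0=\xi$ and a cylindrical Brownian motion $B$. The solution is recorded at the times $t_i=i/n$ in $m$ spatial points. The targets are
\[
IV_0=\frac1{\sqrt{\theta_2}}\int_0^1\sigma_s^2\,\d s\qquad\text{and}\qquad\varkappa=\theta_1/\theta_2 .
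\]
\citet[Theorem 4.2]{BT} proved a central limit theorem for this pair, with rate $(mn)^{-1/2}$, when $m=\mathcal O(n^\rho)$ and $\rho<1/2$. Their volatility is deterministic and $\alpha$-H\"older, with $\sqrt{mn}\,n^{-\alpha'}\to0$ for some $\alpha'<\alpha$. This forces $\alpha>1/2$, and it demands more smoothness the more spatial points are used.

Such a condition is unavoidable for realized volatilities, whose worst-case bias is of order $n^{-\alpha}$. We show that a different quadratic statistic needs no smoothness at all. Its rate is slower than the parametric one by a logarithmic factor, and no estimator can avoid this factor.

\subsection{Literature}

Power variations of discretely observed parabolic SPDEs were studied by \citet{BT}, \citet{CH} and \citet{Chong}. Most subsequent work on \eqref{spde} concerns constant $\sigma$. \citet{HT} use double increments to treat general relations between $m$ and $n$, and they prove lower bounds in that parametric model. \citet{BB} reduce the asymptotic variance of the estimator of $(\sigma^2/\sqrt{\theta_2},\varkappa)$ by a log-linear regression, and we use their estimator of $\varkappa$. \citet{Bossert} covers several space dimensions.

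For random volatility the closest result is that of \citet{Chong}. He works on the whole space with fixed $m$ and, unlike us, lets $\sigma$ depend on the spatial variable. His central limit theorem requires $\sigma$ to be the sum of a semi-martingale and a process with H\"older index above $1/2$. The limit theory of \citet{BSV} concerns Hilbert--Schmidt volatility operators, which excludes the noise in \eqref{spde}. We know of no central limit theorem for $IV_0$ under arbitrary bounded volatility, and of no lower bound that reflects the regularity of $\sigma$. For semi-martingales with jumps, minimax rates for the integrated volatility were studied by \citet{JR}.

\subsection{Methodology}

The heat semigroup damps high frequencies within one sampling interval. A shock that occurs just before an observation time therefore contributes more to the squared increments than one that occurs just after. As a result, the realized volatility estimates the integral of $\sigma^2$ against a non-constant weight of period $1/n$.

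We flatten this weight by adding empirical autocovariances of the increments. The statistic has the form of a realized kernel \citep{BNHLS}, with coefficients obtained by Richardson extrapolation in the reciprocal lag. Stabilizing such an extrapolation by rounding Chebyshev-type nodes is an idea of \citet{LKW} in Hamiltonian simulation. At order $D$, our weight is constant up to $D^{-D}$ and the variance is inflated by $D^3$.

For the lower bound we perturb $\sigma^2$ at the sampling frequency, a device also found in \citet{Reiss}. The shape of the perturbation is a combination of Legendre polynomials which reduces the Kullback--Leibler divergence by the same factor $D^3$. The cube is the natural scale for polynomials of degree $D$ evaluated at reciprocals of integers, compare \citet{Zhandry}.

\subsection{Applications}

Equation \eqref{spde} contains the term structure model of \citet{Cont}, in which $y$ is the time to maturity. In finance, volatility is commonly modeled as random, correlated with the driving noise, and rough, with regularity near $0.1$ \citep{GJR}. Subject to boundedness, our assumptions allow all of this, as well as jumps of $\sigma$. If $m\asymp n^{0.4}$ and $\alpha=0.1$, for instance, the worst-case error falls from $n^{-0.1}$ for the realized volatility to $n^{-0.7}$ times a logarithmic factor. Our results are asymptotic, and the numerical constants in the construction are not tuned for small samples.

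\subsection{Outline \& Contribution}

Section~\ref{sec2} fixes the model. Section~\ref{sec3} constructs the estimator and states the central limit theorem without smoothness, Theorem~\ref{clt}. Section~\ref{sec4} gives the minimax rates for all $\alpha\in[0,1]$, in the regime of \citet{BT} (Theorem~\ref{sparse}) and on dense grids (Theorem~\ref{dense}). All proofs are in Section~\ref{sec5}.

\section{Probabilistic structure and statistical model}\label{sec2}

Let $W=(W^k)_{k\ge1}$ be independent Brownian motions on a filtered probability space. Put
\[
\phi_k(y)=\sqrt2\sin(\pi ky),\qquad\lambda_k=\lambda_0+\pi^2\theta_2k^2,\qquad\lambda_0=\frac{\theta_1^2}{4\theta_2}-\theta_0 .
\]
As in \citet{BT}, the noise is cylindrical in $L^2([0,1],e^{\varkappa y}\d y)$. The mild solution of \eqref{spde} is then $X_t(y)=e^{-\varkappa y/2}Y_t(y)$, where
\[
Y_t(y)=\sum_{k\ge1}x_k(t)\phi_k(y),\qquad x_k(t)=e^{-\lambda_kt}\xi_k+\int_0^te^{-\lambda_k(t-s)}\sigma_s\,\d W^k_s ,
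\]
and the $\xi_k$ are the coordinates of $\xi$. We write $\Delta=1/n$, $q_k=e^{-\lambda_k\Delta}$ and $\Delta_iX=X_{t_i}-X_{t_{i-1}}$. Fix $K>1$, $\delta\in(0,1/2)$ and a compact set $\Theta\subset\{\theta:\theta_2>0,\ \lambda_1>0\}$.

\begin{ass}[Observations]\label{obs}
We observe $X_{t_i}(y_j)$ for $0\le i\le n$ and $\delta\le y_1<\dots<y_m\le1-\delta$. Here $2\le m\le Kn^\rho$ for some fixed $\rho<1/2$, and $y_j-y_{j-1}\ge1/(Km)$.
\end{ass}

The number $m=m_n$ may be bounded or may diverge.

\begin{ass}[The class $\mathcal P_\alpha$, $0\le\alpha\le1$]\label{class}
We have $\theta\in\Theta$, and
\begin{enumerate}
\item[(i)] $\xi$ is $\mathcal F_0$-measurable and $\E[(\sum_ku_k\xi_k)^2]\le K\sum_ku_k^2/\lambda_k$ for all finite real sequences $(u_k)$;
\item[(ii)] $\sigma$ is predictable, $K^{-1}\le\sigma^2\le K$, and $\E|\sigma_t^2-\sigma_s^2|\le K|t-s|^\alpha$ for $s\ne t$.
\end{enumerate}
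\end{ass}

Both alternatives in Assumption 2.2 of \citet{BT} imply (i) for some $K$, the second by the Cauchy--Schwarz inequality. For $\alpha=0$ the last condition in (ii) is automatic, so $\mathcal P_0$ imposes no regularity. The volatility may depend on $W$.

The constants in $\lesssim$ and $\asymp$ depend only on $K,\delta,\rho,\Theta$ and $\alpha$. We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm, and $\nabla^2\beta_l=\beta_{l+1}-2\beta_l+\beta_{l-1}$. The position of a time $s$ within its sampling interval is described by the \emph{phase}
\[
v(s)=2(ns-\lfloor ns\rfloor)-1\in[-1,1).
\]
Averages over the phase are denoted by $\av g=\frac12\int_{-1}^1g(v)\,\d v$.

\section{Estimation of the integrated volatility without smoothness}\label{sec3}

A \emph{window} is an even, finitely supported sequence $a\colon\Z\to\R$, with Fourier transform $\hat a(\omega)=\sum_la(l)e^{\iu l\omega}$. A window depending on $n$ is \emph{admissible} if it is supported in $[-\ell_n,\ell_n]$ and $\ell_n+\|a\|_1\le n^{o(1)}$. We consider
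\[
Z_j(a)=\sqrt{\pi\Delta}\sum_{i,i'=1}^na(i-i')\,\Delta_iX(y_j)\,\Delta_{i'}X(y_j).
\]
The window $a_0=\1_{\{0\}}$ gives the rescaled realized volatility. For $|\omega|\le\pi$ define
\[
\Upsilon(q,\omega)=\frac{|1-e^{\iu\omega}|^2}{|1-qe^{\iu\omega}|^2},\qquad
\psi(v,\omega)=\frac1{\sqrt\pi}\int_0^\infty e^{-(1-v)z^2}\Upsilon(e^{-z^2},\omega)\,\d z,\qquad f(\omega)=\av{\psi(\cdot,\omega)}.
\]
The mean and the variance of $Z_j(a)$ are governed by the parameter-free quantities
\[
w_a(v)=\frac1{2\pi}\int_{-\pi}^\pi\hat a(\omega)\psi(v,\omega)\,\d\omega,\qquad
\tau^2(a)=\frac1\pi\int_{-\pi}^\pi\hat a(\omega)^2f(\omega)^2\,\d\omega .
\]
By Lemma~\ref{spec}(i) below, $\tau^2(a_0)$ is the constant $\pi\Gamma\approx2.357$ of \citet{BT}.

\begin{prop}\label{mean}
Under Assumption~\ref{obs}, every admissible window satisfies
\[
e^{\varkappa y_j}Z_j(a)=\frac1{\sqrt{\theta_2}}\int_0^1w_a(v(s))\,\sigma_s^2\,\d s+M_j(a)+R_j(a).
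\]
Here $M_j(a)$ is centered and linear in $a$, and $\max_j\E|R_j(a)|\le n^{-3/4+o(1)}$ uniformly over $\mathcal P_0$. The weight $w_{a_0}$ is positive and strictly increasing, with $\av{w_{a_0}}=1$. For $k\ge1$, the window $d_k(l)=\1_{\{|l|<k\}}+\frac12\1_{\{|l|=k\}}$ has weight $w_{d_k}(v)=\frac12(k-v)^{-1/2}$.
\end{prop}

The remainders are of smaller order than $(mn)^{-1/2}$ because $\rho<1/2$. The centered terms obey a limit theorem for arbitrary volatility. Let $IQ_0=\theta_2^{-1}\int_0^1\sigma_s^4\,\d s$, and let $N_1,N_2$ be independent standard normal variables, independent of the underlying probability space.

\begin{prop}\label{fluct}
Grant Assumption~\ref{obs}. Let $a^1,\dots,a^m$ be admissible uniformly in $j$, with $\max_j\tau(a^j)\lesssim1$, and put $S_n=\sqrt{n/m}\sum_jM_j(a^j)$. Then $\E[S_n^2]+n\max_j\E[M_j(a^j)^2]\lesssim1$ for large $n$, uniformly over $\mathcal P_0$. If $m^{-1}\sum_j\tau^2(a^j)\to\varsigma^2$, then for each model in $\mathcal P_0$ the sequence $S_n$ converges stably in law to $\varsigma\sqrt{IQ_0}\,N_1$.
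\end{prop}

Smoothness of $\sigma$ thus matters only because $w_{a_0}$ is not constant. Choose a smooth $g$ with $g(\pm1)=0$ and $\av{g(w_{a_0}-1)}\ne0$. For small $c>0$, the volatility $\sigma_s^2=1+cn^{-\alpha}g(v(s))$ is allowed in $\mathcal P_\alpha$, and the first term in Proposition~\ref{mean} differs from $IV_0$ by a non-zero multiple of $n^{-\alpha}$.

The weight of $2\sqrt k\,d_k$ is $(1-v/k)^{-1/2}$, which tends to one as $k\to\infty$. We extrapolate to this limit. For $D\ge1$ let $L=16D^3$, and for integers $L<N\le2L$ and $1\le r\le D$ set
\[
k_r(N)=\Big\lceil\frac N{(2r-1)^2}\Big\rceil,\qquad
\gamma_r(N)=\prod_{r'\le D,\ r'\ne r}\frac{k_r(N)}{k_r(N)-k_{r'}(N)} .
\]
The window of order $D$ is
\begin{equation}\label{window}
a_D=\frac{\tilde a}{\av{w_{\tilde a}}},\qquad\tilde a=\frac2L\sum_{N=L+1}^{2L}\sum_{r=1}^D\gamma_r(N)\sqrt{k_r(N)}\;d_{k_r(N)} .
\end{equation}
The normalization is explicit, since $\av{w_{d_k}}=(\sqrt{k+1}-\sqrt{k-1})/2$. The average over $N$ smooths the window, which keeps its variance small. We write $\tau_D=\tau(a_D)$ for $D\ge0$.

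\begin{prop}\label{win}
For $D\ge1$, the window $a_D$ is well defined and supported in $[-2L,2L]$, and
\[
\av{w_{a_D}}=1,\qquad\sup_v|w_{a_D}(v)-1|\le D^{-D},\qquad\tau_D^2\asymp D^3,\qquad\|a_D\|_1\lesssim D^{9/2}.
\]
\end{prop}

Let $\bar y=m^{-1}\sum_jy_j$ and $s_m^2=m^{-1}\sum_j(y_j-\bar y)^2$. Assumption~\ref{obs} gives $s_m\asymp1$. Our estimators are
\begin{gather*}
\hat\varkappa=-\frac1{ms_m^2}\sum_{j=1}^m(y_j-\bar y)\log Z_j(a_0),\qquad
\widehat{IV}_0=\frac1m\sum_{j=1}^me^{\hat\varkappa y_j}Z_j(a_D),\\
\widehat{IQ}_0=\frac\pi{3m}\sum_{j=1}^m\sum_{i=1}^ne^{2\hat\varkappa y_j}(\Delta_iX(y_j))^4 ,
\end{gather*}
with $\hat\varkappa=0$ if some $Z_j(a_0)$ vanishes. None of them uses $\theta$.

\begin{thm}\label{clt}
Grant Assumption~\ref{obs} and fix a model in $\mathcal P_\alpha$, $\alpha\in[0,1]$. Let $0\le D=D_n=\mathcal O(\log n)$ satisfy, with $0^0=1$,
\begin{equation}\label{cond}
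\sqrt{mn}\;n^{-\alpha}D^{-D}/\tau_D\to0 .
\end{equation}
Then, stably in law,
\begin{equation}\label{joint}
\sqrt{mn}\Big(\frac{\widehat{IV}_0-IV_0-\bar y\,IV_0(\hat\varkappa-\varkappa)}{\tau_D},\ \frac{s_mIV_0(\hat\varkappa-\varkappa)}{\tau_0}\Big)\longrightarrow\sqrt{IQ_0}\,(N_1,N_2).
\end{equation}
Moreover, $\widehat{IQ}_0\to IQ_0$ in probability, and
\begin{equation}\label{feas}
\frac{\sqrt{mn}\,(\widehat{IV}_0-IV_0)}{\big((\tau_D^2+\tau_0^2\bar y^2/s_m^2)\,\widehat{IQ}_0\big)^{1/2}}\stackrel d\longrightarrow\mathcal N(0,1).
\end{equation}
In particular, if $D$ is the smallest positive integer with $D^D\ge n$, these conclusions hold for every model in $\mathcal P_0$, and $\tau_D\asymp(\log n/\log\log n)^{3/2}$.
\end{thm}

Under the hypotheses of \citet[Theorem 4.2]{BT}, condition \eqref{cond} holds with $D=0$. We then recover their rate, with the improved covariance structure that \citet{BB} obtained for constant $\sigma$. The curvature $\varkappa$ is estimated at the parametric rate for every model in $\mathcal P_0$. The reason is that the distorted integral in Proposition~\ref{mean} is the same for all $j$ and cancels in the regression.

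\section{Optimal rates of convergence}\label{sec4}

We call $r_n$ the \emph{minimax rate} over $\mathcal P_\alpha$ if two statements hold. First, some estimator $T_n$ satisfies
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P_\alpha}\P\big(|T_n-IV_0|>Cr_n\big)=0 .
\]
Second, for every $\theta\in\Theta$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\inf_{T_n}\sup\P\big(|T_n-IV_0|\ge cr_n\big)\ge\tfrac14 .
\]
Here the supremum runs only over the models in $\mathcal P_\alpha$ with this $\theta$, with $\xi=0$ and with deterministic $\sigma$. The lower bounds therefore also apply when $\theta$ is known.

\begin{thm}\label{sparse}
Grant Assumption~\ref{obs}, let $\alpha\in[0,1]$, and let $D_n^*$ be the smallest integer $D\ge1$ with $D^D\ge\sqrt{mn}\,n^{-\alpha}$. The minimax rate over $\mathcal P_\alpha$ is
\[
r_n=\frac{(D_n^*)^{3/2}}{\sqrt{mn}},
\]
and $\widehat{IV}_0$ with $D=D_n^*$ attains it. In particular, $r_n\asymp(mn)^{-1/2}$ if and only if $m=\mathcal O(n^{2\alpha-1})$. If $m\ge n^{2\alpha-1+\epsilon}$ for some $\epsilon>0$, which is always the case when $\alpha<1/2$, then $r_n$ is of exact order
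\[
\frac1{\sqrt{mn}}\Big(\frac{\log n}{\log\log n}\Big)^{3/2}.
\]
\end{thm}

In the last case, the universal order $D$ from Theorem~\ref{clt} is rate-optimal without knowledge of $\alpha$. On dense grids the spatial correlations can also be used to flatten the weight, and the answer changes.

\begin{thm}\label{dense}
Suppose that $\theta$ is known, $y_j=j/(m+1)$ for $1\le j\le m$, and $m\ge n^\rho$ for some $\rho>1/2$. The minimax rate over $\mathcal P_\alpha$ is
\[
r_n=\begin{cases}n^{-3/4}(\log n)^{1/4},&0\le\alpha<3/4,\\ n^{-\alpha}+(mn)^{-1/2},&3/4\le\alpha\le1.\end{cases}
\]
\end{thm}

For constant $\sigma$, the rate $(mn)^{-1/2}$ improves without limit as $m$ grows \citep{HT}. For time-varying $\sigma$ it saturates. Neither theorem covers equidistant grids with $m=n^{1/2+o(1)}$. There, spatial subsampling in Theorem~\ref{sparse} and the parametric lower bound give the rate $n^{-3/4+o(1)}$, and we leave its logarithmic factor open.

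\section{Proofs}\label{sec5}

\subsection{Proof of Proposition~\ref{mean}}

For $i\in\Z$ and $s\in\R$ put
\[
h_i^k(s)=e^{-\lambda_k(t_i-s)}\1_{\{s<t_i\}}-e^{-\lambda_k(t_{i-1}-s)}\1_{\{s<t_{i-1}\}},\qquad h_{ij}(s)=\big(h_i^k(s)\phi_k(y_j)\big)_{k\ge1}\in\ell^2 .
\]
Split $Y=Y^\xi+Y^\sigma$ into the contributions of the initial value and of the noise. Then
\[
\Delta_iY^\sigma(y_j)=\int_0^1\sigma_s\langle h_{ij}(s),\d W_s\rangle .
\]
We use this formula as a definition for all $i\in\Z$ and all bounded predictable $\sigma$. It gives zero for $i\le0$.

Since $\lambda_k\asymp k^2$ and $1-q_k\le1\wedge\lambda_k\Delta$, comparison with integrals yields
\begin{equation}\label{sums}
\sum_{k\ge1}\frac{1-q_k}{\lambda_k}\lesssim\sqrt\Delta,\qquad\sum_{k\ge1}\frac{(1-q_k)^2}{\lambda_k}q_k^{2u}\lesssim\frac{\sqrt\Delta}{(1+u)^{3/2}}\quad(u\ge0).
\end{equation}
We have $\int_\R(h_i^k)^2=(1-q_k)/\lambda_k$, and $\int_{-\infty}^t(h_i^k)^2=(1-q_k)^2e^{-2\lambda_k(t_{i-1}-t)}/(2\lambda_k)$ for $t\le t_{i-1}$. Hence, for all $t\in\R$ and $\ell\ge0$,
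\begin{equation}\label{tail}
\int_\R\|h_{ij}\|^2\lesssim\sqrt\Delta,\qquad\sum_{i>nt-\ell}\int_{-\infty}^t\|h_{ij}\|^2\lesssim(1+\ell)\sqrt\Delta .
\end{equation}

Let $\bphi_k=(\phi_k(y_j))_{j\le m}$ and define the $m\times m$ matrix
\[
\Psi(v,\omega)=\sqrt{\pi\theta_2\Delta}\sum_{k\ge1}q_k^{1-v}\,\Upsilon(q_k,\omega)\,\bphi_k\bphi_k^\top .
\]
A geometric series gives $|\sum_ih_i^k(s)e^{\iu i\omega}|^2=q_k^{1-v(s)}\Upsilon(q_k,\omega)$. Therefore
\begin{equation}\label{fourier}
\sqrt{\pi\theta_2\Delta}\sum_{i\in\Z}\langle h_{i+l,j}(s),h_{ij'}(s)\rangle=\frac1{2\pi}\int_{-\pi}^\pi e^{\iu l\omega}\,\Psi_{jj'}(v(s),\omega)\,\d\omega .
\end{equation}
For a sequence $(\beta_l)_{l\ge1}$, always extended by $\beta_0=0$, set
\[
\mathcal S[\beta](\omega)=-\sum_{l\ge1}\nabla^2\beta_l\,\frac{\sin(l\omega)}{\sin\omega}.
\]
Summation by parts shows that, for $0<q<1$,
\begin{equation}\label{geom}
\mathcal S[(q^{l-1})_l](\omega)=2\tan(\omega/2)\sum_{l\ge1}q^{l-1}\sin(l\omega)=\Upsilon(q,\omega).
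\end{equation}
Let $G_t=\sum_ke^{-\lambda_kt}\bphi_k\bphi_k^\top$. For $0<|\omega|<\pi$, Fubini's theorem then gives
\begin{equation}\label{rep}
\psi(v,\omega)=\tfrac12\,\mathcal S\big[((l-v)^{-1/2})_l\big](\omega),\qquad\Psi(v,\omega)=\sqrt{\pi\theta_2\Delta}\;\mathcal S\big[(G_{(l-v)\Delta})_l\big](\omega).
\end{equation}
Put $\eta_n=m\sqrt\Delta\log(2m)$, so that $\eta_n\lesssim n^{\rho-1/2}\log n$.

\begin{lem}\label{spec}
Grant Assumption~\ref{obs}, with $m=1$ allowed. The following hold uniformly in $v\in[-1,1)$ and $|\omega|\le\pi$.
\begin{enumerate}
\item[(i)] $|\omega|^{1/2}\lesssim\psi(v,\omega)\lesssim|\omega|^{1/2}(1-v)^{-1/2}$, and so $f(\omega)\asymp|\omega|^{1/2}$. The Fourier coefficients of $f$ are $\frac12(|l+1|^{1/2}-2|l|^{1/2}+|l-1|^{1/2})$, $l\in\Z$.
\item[(ii)] $\|\Psi(v,\omega)-\psi(v,\omega)I_m\|\lesssim\eta_n$.
\item[(iii)] $\big|\frac1{2\pi}\int_{-\pi}^\pi\hat a(\omega)\Psi_{jj}(v,\omega)\,\d\omega-w_a(v)\big|\lesssim\|a\|_1\Delta$ for every window $a$.
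\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $\Upsilon(e^{-z^2},\omega)\asymp\omega^2/(z^4+\omega^2)$ for $z\le1$, and $\Upsilon(e^{-z^2},\omega)\asymp\omega^2$ for $z>1$. Integration gives the bounds. For $q=e^{-z^2}$, the phase average of $q^{1-v}$ is $(1-q^2)/(2z^2)$. The Fourier coefficients of $(1-q^2)\Upsilon(q,\cdot)$ are the second differences of $1-q^{|l|}$. It remains to use $\int_0^\infty z^{-2}(1-e^{-|l|z^2})\,\d z=\sqrt{\pi|l|}$.

(ii) Let $E_t=G_t-(4\pi\theta_2t)^{-1/2}I_m$ and $\beta_l=E_{(l-v)\Delta}$ for $l\ge1$. By \eqref{rep}, $\Psi-\psi I_m=\sqrt{\pi\theta_2\Delta}\,\mathcal S[\beta]$. With $G^0_t(x)=(4\pi\theta_2t)^{-1/2}e^{-x^2/(4\theta_2t)}$, the method of images gives
\[
(G_t)_{jj'}=e^{-\lambda_0t}\sum_{u\in\Z}\big(G^0_t(y_j-y_{j'}+2u)-G^0_t(y_j+y_{j'}+2u)\big).
\]
All arguments other than $y_j-y_{j'}$ have modulus at least $2\delta$. For $t\le1$ and some $c>0$ we thus have
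\begin{equation}\label{Ebounds}
|(E_t)_{jj}|\lesssim t^{1/2},\qquad|(E_t'')_{jj}|\lesssim t^{-3/2},\qquad|(E_t'')_{jj'}|\lesssim1+t^{-5/2}e^{-c(j-j')^2/(m^2t)}\quad(j\ne j').
\end{equation}
For $t\ge1$, the eigenfunction series gives $\|E_t''\|\lesssim me^{-\lambda_1t}+t^{-5/2}$. Bounding the operator norm by the largest absolute row sum, we obtain
\[
\int_0^\infty t\|E_t''\|\,\d t\lesssim m+\sum_{u=1}^m\int_0^\infty t^{-3/2}e^{-cu^2/(m^2t)}\,\d t\lesssim m\log(2m).
\]
This integral also bounds $\sup_t\|E_t\|$, because $E_t=\int_t^\infty(u-t)E_u''\,\d u$. That controls $\nabla^2\beta_l$ for $l\le3$. For $l\ge4$,
\begin{equation}\label{second}
\|\nabla^2\beta_l\|\le\Delta\int_{(l-v-1)\Delta}^{(l-v+1)\Delta}\|E_t''\|\,\d t,
\end{equation}
and $l\Delta\le2t$ on the range of integration. Since $|\sin(l\omega)/\sin\omega|\le l$, we conclude that $\|\mathcal S[\beta]\|\le\sum_ll\|\nabla^2\beta_l\|\lesssim m\log(2m)$.

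(iii) The Fourier coefficients of $\sin(l\omega)/\sin\omega$ equal $0$ or $1$. The left-hand side is therefore at most a constant times $\sqrt\Delta\|a\|_1\sum_l|(\nabla^2\beta_l)_{jj}|$. By \eqref{Ebounds} and the entrywise version of \eqref{second}, this sum is $\lesssim\sqrt\Delta+\Delta\int_{2\Delta}^\infty t^{-3/2}\d t\lesssim\sqrt\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{mean}]
The statistic $e^{\varkappa y_j}Z_j(a)$ is the same quadratic form with $Y$ in place of $X$. Assumption~\ref{class}(i), \eqref{sums} and \eqref{tail} give
\begin{equation}\label{init}
\E[(\Delta_iY^\xi(y_j))^2]\lesssim\sqrt\Delta\,i^{-3/2},\qquad\E[(\Delta_iY^\sigma(y_j))^2]\lesssim\sqrt\Delta .
\end{equation}
By the Cauchy--Schwarz inequality, replacing $Y$ by $Y^\sigma$ causes an $L^1$-error $\lesssim\|a\|_1\Delta\sum_{i\le n}i^{-3/4}\lesssim\|a\|_1n^{-3/4}$. By \eqref{tail} with $t=1$, extending the sum to all $i,i'\in\Z$ then causes an $L^1$-error $\lesssim\|a\|_1(1+\ell_n)\Delta$. It\^o's product formula writes the extended sum as
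\[
\int_0^1\sqrt{\pi\Delta}\sum_{i,i'}a(i-i')\langle h_{ij}(s),h_{i'j}(s)\rangle\,\sigma_s^2\,\d s+M_j(a),
\]
where
\[
M_j(a)=2\sqrt{\pi\Delta}\sum_{i,i'}a(i-i')\int_0^1\Big(\int_0^s\sigma_{s'}\langle h_{i'j}(s'),\d W_{s'}\rangle\Big)\sigma_s\langle h_{ij}(s),\d W_s\rangle .
\]
The series converge in $L^2$ by \eqref{tail}. By \eqref{fourier} and Lemma~\ref{spec}(iii), the coefficient of $\sigma_s^2$ equals $\theta_2^{-1/2}w_a(v(s))+\mathcal O(\|a\|_1\Delta)$. This proves the decomposition.

For $\omega\neq0$, $\psi$ is positive and strictly increasing in $v$, so the same is true of $w_{a_0}$. Its average is the zeroth Fourier coefficient of $f$, which is $1$. Finally, $\hat d_k(\omega)=\sin(k\omega)\cot(\omega/2)$, so \eqref{geom} gives
\begin{equation}\label{dk}
\frac1{2\pi}\int_{-\pi}^\pi\hat d_k(\omega)\Upsilon(q,\omega)\,\d\omega=q^{k-1}.
\end{equation}
Hence $w_{d_k}(v)=\pi^{-1/2}\int_0^\infty e^{-(k-v)z^2}\d z=\frac12(k-v)^{-1/2}$.
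\end{proof}

\subsection{Proof of Proposition~\ref{fluct}}

\emph{Step 1: the kernel.} Define $\mathbf h\colon\ell^2(\Z;\R^m)\to L^2(\R;\ell^2)$ by $\mathbf hu=\sum_{i,j}u_{ij}h_{ij}$. Integrating \eqref{fourier} over one sampling interval shows that $\mathbf h^*\mathbf h$ is the convolution with symbol $\sqrt{\Delta/(\pi\theta_2)}\,\av{\Psi(\cdot,\omega)}$. By Lemma~\ref{spec},
\begin{equation}\label{gram}
\|\mathbf h\|^2\lesssim\sqrt\Delta,\qquad\int_\R\|h_{ij}\|^2=\sqrt{\Delta/(\pi\theta_2)}\,\big(1+\mathcal O(\eta_n)\big).
\end{equation}
Let $A$ be the convolution with symbol $\hat A=\operatorname{diag}(\hat a^1,\dots,\hat a^m)$. The self-adjoint operator $H=\sqrt{\pi/m}\,\mathbf hA\mathbf h^*$ has the kernel $H(s,s')=\sqrt{\pi/m}\sum_{j,i,i'}a^j(i-i')\,h_{ij}(s)\otimes h_{i'j}(s')$. We have $S_n=S_n(\sigma,\sigma)$, where
\[
S_n(\sigma,\sigma')=2\int_0^1\sigma_s\Big\langle\int_0^sH(s,s')\sigma'_{s'}\,\d W_{s'},\ \d W_s\Big\rangle .
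\]
By \eqref{fourier},
\[
\mu_n(s):=\int_\R\|H(s,s')\|_{HS}^2\,\d s'=\frac1{2\pi m\theta_2}\int_{-\pi}^\pi\operatorname{tr}\big(\hat A(\omega)\av{\Psi(\cdot,\omega)}\hat A(\omega)\Psi(v(s),\omega)\big)\,\d\omega .
\]
By Lemma~\ref{spec}, replacing $\Psi$ by $\psi I_m$ changes this by at most $n^{o(1)}\eta_n(1-v(s))^{-1/2}$. The lemma also gives $\psi(v,\omega)\lesssim f(\omega)(1-v)^{-1/2}$. Hence, for large $n$ and each fixed interval $I\subset[0,1]$,
\begin{equation}\label{mu}
\mu_n(s)\lesssim(1-v(s))^{-1/2},\qquad2\int_I\mu_n=\frac{|I|}{\theta_2m}\sum_j\tau^2(a^j)+o(1).
\end{equation}
It\^o's isometry now gives $\E[S_n^2]\le4K^2\int_0^1\mu_n\lesssim1$. The same argument for the one-point design $\{y_j\}$ bounds $n\E[M_j(a^j)^2]$.

We also have, for each $t$,
\begin{equation}\label{local}
\|H\|\le n^{-1/2+o(1)},\qquad\|\1_{(-\infty,t]}H\1_{(t,\infty)}\|_{HS}\le n^{-1/2+o(1)}.
\end{equation}
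The first bound follows from \eqref{gram}. For the second, $h_{i'j}$ vanishes on $(t,\infty)$ unless $i'>nt$, so only indices $i>nt-\ell_n$ contribute. By \eqref{tail}, the norm is therefore $\lesssim m^{-1/2}(m(1+\ell_n)\sqrt\Delta)^{1/2}\|A\|\,\|\mathbf h\|$.

\emph{Step 2: simple volatility.} Let $\sigma=\sum_u\zeta_u\1_{I_u}$, where the $I_u=(s_{u-1},s_u]$ form a finite partition of $(0,1]$ and $\zeta_u$ is bounded and $\mathcal F_{s_{u-1}}$-measurable. By \eqref{local} and It\^o's isometry,
\[
S_n=\sum_u\zeta_u^2S_{n,u}+o_\P(1),\qquad S_{n,u}=S_n(\1_{I_u},\1_{I_u}).
\]
The $S_{n,u}$ are independent double Wiener integrals. Each is a series of independent centered $\chi_1^2$ variables, weighted by the eigenvalues of $H_u=\1_{I_u}H\1_{I_u}$. By \eqref{mu} and \eqref{local}, the largest weight tends to zero in modulus, and the variance $2\|H_u\|_{HS}^2$ tends to $\varsigma^2|I_u|/\theta_2$. Lyapunov's theorem gives asymptotic normality.

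Let $P$ be a projection of fixed finite rank in $L^2(I_u;\ell^2)$. Then
\[
\|H_u-(1-P)H_u(1-P)\|_{HS}\le2\sqrt{\operatorname{rank}P}\,\|H\|\to0 .
\]
So $(S_{n,u})_u$ is asymptotically independent of any finite family of Wiener integrals. These integrals generate the $\sigma$-field of $W$, and $S_{n,u}$ is measurable with respect to it. The convergence is therefore stable, with a limit independent of the underlying space. This proves the claim for simple $\sigma$.

\emph{Step 3: approximation.} The Cauchy--Schwarz, Burkholder--Davis--Gundy and Minkowski inequalities give
\[
\E[S_n(\sigma,\sigma')^2]\lesssim\int_0^1\!\!\int_0^1\|H(s,s')\|_{HS}^2\,\|\sigma_s\|_{L^4}^2\|\sigma'_{s'}\|_{L^4}^2\,\d s'\,\d s .
\]
If $|\sigma|,|\sigma'|\le\sqrt K$, bilinearity, the symmetry of $\|H(s,s')\|_{HS}$ and \eqref{mu} imply
\[
\E\big[(S_n(\sigma,\sigma)-S_n(\sigma',\sigma'))^2\big]\lesssim\int_0^1(1-v(s))^{-1/2}\|\sigma_s-\sigma_s'\|_{L^4}^2\,\d s\lesssim\Big(\int_0^1\E|\sigma_s-\sigma_s'|^4\,\d s\Big)^{1/3}.
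\]
The last step is H\"older's inequality, since the $L^{3/2}[0,1]$-norm of $(1-v(\cdot))^{-1/2}$ is finite and does not depend on $n$. For any bounded predictable $\sigma$, a suitable simple $\sigma'$ makes the right-hand side arbitrarily small. The limit laws converge along this approximation as well, which completes the proof.\qed

\subsection{Proof of Proposition~\ref{win}}

\emph{Step 1: the extrapolation weights.} Fix $N$ and let $k_r^\circ=N/(2r-1)^2$, so that $k_r\ge k_r^\circ\ge4D$. Let $\gamma_r^\circ$ be defined like $\gamma_r$, with the unrounded nodes $k^\circ$. Extending this product to $r'>D$ only adds factors larger than one. The product formula for $\cos(\pi z/2)$ therefore gives
\[
|\gamma_r^\circ|\le\prod_{r'\ge1,\ r'\ne r}\Big|1-\frac{(2r-1)^2}{(2r'-1)^2}\Big|^{-1}=\frac4{\pi(2r-1)} .
\]
For $r'\ne r$ we have
\[
\epsilon_{rr'}:=\frac1{|k_r^\circ-k_{r'}^\circ|}\le\frac{(2r-1)^2(2r'-1)}{2N|r-r'|}\le\frac{(r/D)^2}{4|r-r'|}\le\frac14 ,
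\]
and $|k_r-k_{r'}|\ge(1-\epsilon_{rr'})|k_r^\circ-k_{r'}^\circ|$. In particular the $k_r$ are distinct. Since $(1+\log x)/x^2$ decreases on $[1,\infty)$,
\[
\sum_{r'\ne r}\epsilon_{rr'}\le\tfrac12(r/D)^2(1+\log D)\le\tfrac12(1+\log r).
\]
Also $(k_r/k_r^\circ)^D\le e^{1/4}$, and $-\log(1-\epsilon)\le4\epsilon/3$ for $0\le\epsilon\le1/4$. Together these give
\begin{equation}\label{gamma}
|\gamma_r|\le e^{1/4}(er)^{2/3}|\gamma_r^\circ|\lesssim r^{-1/3}.
\end{equation}

\emph{Step 2: flatness.} The $\gamma_r$ are the Lagrange weights that extrapolate from the nodes $1/k_r\in(0,1/(4D)]$ to $0$. For $|v|\le1$, the function $F(x)=(1-vx)^{-1/2}$ satisfies $|F^{(D)}|/D!\le\frac12(4/3)^{D+1/2}\le(4/3)^D$ on $[0,1/4]$. The remainder formula for interpolation gives
\[
\Big|\sum_r\gamma_r(1-v/k_r)^{-1/2}-1\Big|\le(4/3)^D(4D)^{-D}=(3D)^{-D}.
\]
Averaging over $N$, we get $|w_{\tilde a}-1|\le(3D)^{-D}$. Hence $\av{w_{\tilde a}}\in[2/3,4/3]$ and $|w_{a_D}-1|\le3(3D)^{-D}\le D^{-D}$.

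\emph{Step 3: variance.} We have $f(\omega)^2\asymp|\omega|\asymp\sum_{u\ge1}u^{-2}|1-e^{\iu u\omega}|^2$. By Parseval's identity,
\begin{equation}\label{gagl}
\tau^2(a)\asymp\sum_{u\ge1}u^{-2}\sum_{l\in\Z}\big(a(l+u)-a(l)\big)^2 .
\end{equation}
Suppose that $a$ is supported in $[-\ell,\ell]$, $\ell\geq1$, and has increments bounded by $b$. The inner sum is then $\lesssim\ell b^2(u\wedge\ell)^2$, so $\tau(a)\lesssim\ell b$.

Let $\tilde a_r=\sum_kb_kd_k$ be the part of $\tilde a$ in \eqref{window} with index $r$. Only lags $k\lesssim L/r^2$ occur in it, and each arises from at most $(2r-1)^2$ values of $N$. By \eqref{gamma}, $|b_k|\lesssim r^{2/3}L^{-1/2}$. The increments of $\tilde a_r$ are bounded by $\max_k|b_k|$, so $\tau(\tilde a_r)\lesssim\sqrt L\,r^{-4/3}$. Since $\tau$ is a norm, $\tau(\tilde a)\lesssim\sqrt L$. Likewise, $\|d_k\|_1=2k$ gives $\|\tilde a\|_1\lesssim L^{3/2}$.

For the lower bound, note that $k_1(N)=N$, that $\gamma_1\ge1$, and that $k_r(N)<L/2$ for $r\ge2$. Thus $\tilde a\ge2\sqrt L$ on $[L/2,L]$, while $\tilde a=0$ on $(2L,3L]$. The pairs of points from these two ranges contribute at least a constant times $L$ to \eqref{gagl}.\qed

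\subsection{Proof of Theorem~\ref{clt}}

\emph{Step 1: expansions.} This step does not use \eqref{cond}, and all its stochastic orders are uniform over $\mathcal P_\alpha$. Put $J_n=\theta_2^{-1/2}\int_0^1w_{a_0}(v(s))\sigma_s^2\,\d s$. Then $J_n\asymp1$, and Proposition~\ref{mean} gives
\[
\log Z_j(a_0)=-\varkappa y_j+\log J_n+\log\Big(1+\frac{M_j(a_0)+R_j(a_0)}{J_n}\Big).
\]
By Propositions~\ref{mean} and~\ref{fluct}, $\E[M_j(a_0)^2+|R_j(a_0)|]\le n^{-3/4+o(1)}$, and the sum over $j$ tends to zero. So, with probability tending to one, the last logarithm equals $M_j(a_0)/J_n+\mathcal O(M_j(a_0)^2+|R_j(a_0)|)$ for all $j$. Since $\sum_j(y_j-\bar y)=0$,
\begin{equation}\label{exp1}
\hat\varkappa-\varkappa=-\frac1{J_nms_m^2}\sum_j(y_j-\bar y)M_j(a_0)+o_\P\big((mn)^{-1/2}\big)=\mathcal O_\P\big((mn)^{-1/2}\big).
\end{equation}

The window $a_D$ is admissible by Proposition~\ref{win}. As $\av{w_{a_D}}=1$, the first term in Proposition~\ref{mean} equals $IV_0+B_n$, with
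\[
B_n=\frac1{\sqrt{\theta_2}}\sum_{i=1}^n\int_{t_{i-1}}^{t_i}\big(w_{a_D}(v(s))-1\big)\big(\sigma_s^2-\sigma_{t_{i-1}}^2\big)\,\d s,\qquad\E|B_n|\lesssim D^{-D}n^{-\alpha}.
\]
For $D=0$ this uses $\av{|w_{a_0}-1|}\le2$. We expand $e^{(\hat\varkappa-\varkappa)y_j}$ and use $\E|M_j(a_D)|\lesssim\tau_D/\sqrt n\to0$. This gives
\begin{equation}\label{exp2}
\widehat{IV}_0-IV_0=\bar y\,IV_0(\hat\varkappa-\varkappa)+\frac1m\sum_jM_j(a_D)+\mathcal O_\P(D^{-D}n^{-\alpha})+o_\P\big((mn)^{-1/2}\big).
\end{equation}

\emph{Step 2: the joint limit.} The functions $w_{a_0}(v(\cdot))$ have period $1/n$ and mean one, and they are bounded in $L^{3/2}[0,1]$. They therefore converge weakly to $1$, and $J_n\to IV_0$ pathwise. For $u_1,u_2\in\R$, apply Proposition~\ref{fluct} to
\[
a^j=u_1\frac{a_D}{\tau_D}-u_2\frac{y_j-\bar y}{s_m}\,\frac{a_0}{\tau_0}.
\]
The cross terms cancel in the sum over $j$, so $m^{-1}\sum_j\tau^2(a^j)=u_1^2+u_2^2$. Now \eqref{exp1}, \eqref{exp2}, \eqref{cond} and the Cram\'er--Wold device yield \eqref{joint}.

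\emph{Step 3: quarticity.} Let $Q(Y)=\frac\pi{3m}\sum_{j}\sum_{i=1}^n(\Delta_iY(y_j))^4$, so that $Q^{1/4}$ is a seminorm. By \eqref{exp1}, $\widehat{IQ}_0=Q(Y)(1+o_\P(1))$. By \eqref{init},
\[
Q(Y^\xi)\lesssim\frac1m\Big(\sum_{i,j}(\Delta_iY^\xi(y_j))^2\Big)^2=\mathcal O_\P(m\Delta)=o_\P(1).
\]
Equation \eqref{fourier} and Lemma~\ref{spec} give $\sum_i\|h_{ij}(s)\|^2\lesssim\Delta^{-1/2}(1-v(s))^{-1/2}$. With \eqref{tail} and the Burkholder--Davis--Gundy and Jensen inequalities, we obtain for any bounded predictable $\sigma$ that
\[
\E[Q(Y^\sigma)]\lesssim\int_0^1(1-v(s))^{-1/2}\,\E[\sigma_s^4]\,\d s .
\]
As in Step 3 of the proof of Proposition~\ref{fluct}, it therefore suffices to show $Q(Y^\sigma)\to IQ_0$ for simple $\sigma=\sum_u\zeta_u\1_{I_u}$.

The boundedly many increments that straddle a partition point contribute $\mathcal O_\P(\Delta)$. For $(t_{i-1},t_i]\subset I_u$, replace $\Delta_iY^\sigma(y_j)$ by $\zeta_uV_{ij}$, where $V_{ij}=\int_{I_u}\langle h_{ij},\d W\rangle$. By \eqref{tail}, the fourth moments of the errors sum over $i$ to $\mathcal O(\Delta)$. The $V_{ij}$ are Gaussian, and \eqref{gram} and \eqref{tail} give $\frac\pi3\sum_i\E[V_{ij}^4]\to|I_u|/\theta_2$, uniformly in $j$. The covariance matrix $C_j$ of $(V_{ij})_i$ has operator norm $\lesssim\sqrt\Delta$. By Isserlis' theorem, $\operatorname{Var}(\sum_iV_{ij}^4)\lesssim\Delta\|C_j\|_{HS}^2\lesssim\Delta$. Hence $\widehat{IQ}_0\to IQ_0$ in probability.

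Finally, the left-hand side of \eqref{feas} is the scalar product of the vector in \eqref{joint} with a deterministic unit vector, divided by $\widehat{IQ}_0^{1/2}$. Passing to subsequences along which the unit vector converges proves \eqref{feas}.\qed

\subsection{Proof of Theorem~\ref{sparse}}\label{lowerproof}

By \eqref{exp1}, \eqref{exp2} and Propositions~\ref{fluct} and~\ref{win}, for $1\le D=\mathcal O(\log n)$ we have
\[
\widehat{IV}_0-IV_0=\mathcal O_\P\big(D^{3/2}(mn)^{-1/2}+D^{-D}n^{-\alpha}\big)
\]
uniformly over $\mathcal P_\alpha$. The choice $D=D_n^*$ gives the upper bound.

For the lower bound, fix $\theta$ and let $\xi=0$. Take $g\in C^1[-1,1]$ with $g(-1)=g(1)$ and $\av g=1$, and write $\|g\|_{C^1}=\|g\|_\infty+\|g'\|_\infty$. We compare
\begin{equation}\label{hyp}
\sigma_s^2=1\qquad\text{and}\qquad\sigma_s^2=1+\epsilon g(v(s)).
\end{equation}
The two values of $IV_0$ differ by $\epsilon/\sqrt{\theta_2}$. We have $|g(v(t))-g(v(s))|\le2\|g\|_{C^1}(n|t-s|)^\alpha$. So there is $c_K\in(0,1/2]$ such that both models lie in $\mathcal P_\alpha$ whenever
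\begin{equation}\label{member}
\epsilon\|g\|_{C^1}n^\alpha\le c_K .
\end{equation}
For $g=1$ it is enough that $\epsilon\le c_K$. By Pinsker's inequality and the usual two-point argument, $\epsilon$ is a lower bound for the rate if the Kullback--Leibler divergence $\mathrm{KL}$ between the two laws is at most $1/2$.

Each sequence $(x_k(t_i))_i$ is an autoregression with coefficient $q_k$, started at zero. Under the second hypothesis its innovation variance is $\nu_k(1)+\epsilon\nu_k(g)$, where
\[
\nu_k(g)=\frac\Delta2\int_{-1}^1g(v)q_k^{1-v}\,\d v,\qquad|\nu_k(g)|\le\|g\|_\infty\nu_k(1).
\]
Let $C_q$ be the covariance matrix of the first $n$ values of such an autoregression with coefficient $q$ and unit innovations. The data $(Y_{t_i}(y_j))_{i\ge1,j}$ are centered Gaussian with covariance $\Sigma_1+\epsilon\Sigma_g$, where
\[
\Sigma_g=\sum_k\nu_k(g)\,C_{q_k}\otimes\bphi_k\bphi_k^\top .
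\]
The matrix $\Sigma_1$ is invertible because the $\bphi_k$ span $\R^m$. Write $\|T\|_S=\|S^{-1/2}TS^{-1/2}\|_{HS}$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
\begin{equation}\label{kl}
\mathrm{KL}\le\tfrac12\epsilon^2\|\Sigma_g\|_{\Sigma_1}^2 .
\end{equation}
Taking $g=1$ gives the lower bound $(mn)^{-1/2}$, for any design in $(0,1)$. To gain the factor $(D_n^*)^{3/2}$ we need two lemmas. Let $\psi_g(\omega)=\av{g\,\psi(\cdot,\omega)}$ and $\Psi_g(\omega)=\av{g\,\Psi(\cdot,\omega)}$.

\begin{lem}\label{info}
Under Assumption~\ref{obs}, with $\omega_u=\pi u/(2n)$,
\[
\|\Sigma_g\|_{\Sigma_1}^2\lesssim m\sum_{u=1}^{2n-1}\frac{\psi_g(\omega_u)^2}{\omega_u}+mn\,\eta_n^2\|g\|_\infty^2\log n .
\]
\end{lem}

\begin{proof}
Run the autoregression $(V_i)$ with unit innovations up to time $2n$. Its precision matrix is tridiagonal. The conditional covariance $\tilde C_q$ of $(V_1,\dots,V_{2n-1})$ given $V_{2n}$ is therefore the inverse of the matrix with $1+q^2$ on the diagonal and $-q$ next to it. The discrete sine basis, which does not depend on $q$, diagonalizes $\tilde C_q$, with eigenvalues $|1-qe^{\iu\omega_u}|^{-2}$.

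Let $P$ select the first $n$ coordinates. Then $C_q=P\tilde C_qP^\top+b_qb_q^\top$, where $b_q$ has the entries $\operatorname{Cov}(V_i,V_{2n})/\sqrt{\operatorname{Var}V_{2n}}$. We have $\E[V_{2n}\mid V_1,\dots,V_n]=q^nV_n$ and $\operatorname{Var}V_n\le\operatorname{Var}V_{2n}$. The Cauchy--Schwarz inequality thus gives $b_qb_q^\top\le q^{2n}C_q$.

Consequently, the rank-one matrix $\nu_k(1)\,b_{q_k}b_{q_k}^\top\otimes\bphi_k\bphi_k^\top$ is dominated by $e^{-2\lambda_k}\Sigma_1$. The rank-one terms together contribute at most $\|g\|_\infty\sum_ke^{-2\lambda_k}\lesssim\|g\|_\infty$ to $\|\Sigma_g\|_{\Sigma_1}$. This is covered by the asserted bound, since $n\eta_n^2\gtrsim1$.

For the remaining part we use that $\|BTB^\top\|_{S'}\le\|T\|_S$ whenever $BSB^\top\le S'$, because $S'^{-1/2}BS^{1/2}$ is then a contraction. Put $\tilde\Sigma_g=\sum_k\nu_k(g)\,\tilde C_{q_k}\otimes\bphi_k\bphi_k^\top$. With $B=P\otimes I_m$, it remains to bound $\|\tilde\Sigma_g\|_{\tilde\Sigma_1}$. In the sine basis, $\tilde\Sigma_g$ is block diagonal. Its $u$th block is $\Psi_g(\omega_u)$ times a positive number that does not depend on $g$. Hence
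\[
\|\tilde\Sigma_g\|_{\tilde\Sigma_1}^2\le m\sum_u\big\|(\Psi_1^{-1/2}\Psi_g\Psi_1^{-1/2})(\omega_u)\big\|^2\lesssim m\sum_u\frac{\psi_g(\omega_u)^2+\eta_n^2\|g\|_\infty^2}{\omega_u}.
\]
If $\omega_u^{1/2}\ge C\eta_n$ for a large constant $C$, the last bound follows from Lemma~\ref{spec}(i) and (ii). For the other $u$ it holds because the operator norm never exceeds $\|g\|_\infty$. Finally, $\sum_u\omega_u^{-1}\lesssim n\log n$.
\end{proof}

Let $U$ be the polynomial of degree $D$ defined by
\[
U(\sin^2x)=\frac{\sin((2D+1)x)}{(2D+1)\sin x}.
\]
Its roots are positive, so the sum $\|U\|_1$ of the moduli of its coefficients equals $U(-1)$. We have
\begin{equation}\label{U}
U(0)=1,\qquad|U(z)|\le1\wedge(D^2z)^{-1/2}\ \text{ on }[0,1],\qquad\|U\|_1\le6^D .
\end{equation}

\begin{lem}\label{hide}
There is an absolute constant $C_1\ge1$ with the following property. For each $D\ge2$ there is a polynomial $g$ with $g(\pm1)=0$, $\av g=1$, $D^{3/2}\|g\|_{C^1}\le D^{C_1D}$ and
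\[
\frac{\psi_g(\omega)^2}{\omega}\lesssim\big(1\wedge(D^3\omega)^{-3}\big)+D^{-3},\qquad0<\omega<\pi .
\]
\end{lem}

\begin{proof}
Put $\Lambda=D^3$. For $t\ge1$ let $z(t)=t-\sqrt{t^2-1}$, which lies in $[1/(2t),1/t]$. Define
\[
p(z)=\sum_rp_rz^r=(1-z^2)^2\prod_{l=1}^D\Big(1-\frac z{z(l)}\Big)\;U\Big(\frac z{z(D)}\Big)^{12},\qquad g=\sum_r(2r+1)p_rP_r ,
\]
where the $P_r$ are the Legendre polynomials. Then $\av g=p(0)=1$ and $g(\pm1)=p(\pm1)\pm2p'(\pm1)=0$. The degree of $p$ is $13D+4$, and $\|p\|_1\le4(1+2D)^D(12D)^{12D}$. As $|P_r|\le1$ and $|P_r'|\le r^2$ on $[-1,1]$, the bound on $\|g\|_{C^1}$ follows.

For $z=z(t)$ we have $1-2vz+z^2=2z(t-v)$. The generating function of the Legendre polynomials thus reads $(t-v)^{-1/2}=\sqrt{2z}\sum_rP_r(v)z^r$. By orthogonality,
\[
\beta(t):=\frac12\int_{-1}^1\frac{g(v)}{\sqrt{t-v}}\,\d v=\sqrt{2z(t)}\;p(z(t))
\]
for $t>1$, and for $t=1$ by continuity. With $\beta_l=\beta(l)$, \eqref{rep} gives $\psi_g=\frac12\mathcal S[\beta]$. By construction, $\beta_l=0$ for $l\le D$.

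On $[0,z(D)]$, the polynomials $(1-z^2)^2\prod_l(1-z/z(l))$ and $U(z/z(D))$ are bounded by one, and their degrees are at most $D+4$. By Markov's inequality for polynomials, their $r$th derivatives are $\lesssim\Lambda^r$ for $r=1,2$. In each term of $p$, $p'$ and $p''$, at least ten factors $U$ are not differentiated. So \eqref{U} gives $|p^{(r)}(z)|\lesssim\Lambda^r(1+\Lambda z)^{-5}$ on this interval for $r\le2$. Since $|z^{(r)}(t)|\lesssim t^{-1-r}$ for $t\ge2$, we get for $t\ge D$
\[
|\beta(t)|\lesssim t^{-1/2}(1+\Lambda/t)^{-5},\qquad|\beta''(t)|\lesssim t^{-5/2}(1+\Lambda/t)^{-3}\le(t+\Lambda)^{-5/2}.
\]
The first bound controls $\nabla^2\beta_D=\beta_{D+1}$, and the second controls $\nabla^2\beta_l$ for $l>D$. Hence
\[
|\nabla^2\beta_l|\lesssim(l+\Lambda)^{-5/2}\qquad\text{for all }l\ge1 .
\]

From $|\sin(l\omega)/\sin\omega|\le l\wedge(1/\sin\omega)$ we obtain $|\psi_g|\lesssim\Lambda^{-1/2}$ on $(0,\pi)$, and $|\psi_g(\omega)|\lesssim\Lambda^{-3/2}/\omega$ on $(0,\pi/2]$. Moreover, $\sum_{l\le N}l\,\nabla^2\beta_l=N(\beta_{N+1}-\beta_N)-\beta_N\to0$. Therefore
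\[
2|\psi_g(\omega)|=\Big|\sum_l\nabla^2\beta_l\Big(l-\frac{\sin(l\omega)}{\sin\omega}\Big)\Big|\lesssim\sum_ll^{-5/2}\big(l\wedge l^3\omega^2\big)\lesssim\omega^{1/2}.
\]
These three bounds imply the claim.
\end{proof}

We now finish the proof of Theorem~\ref{sparse}. Let $b_n=\sqrt{mn}\,n^{-\alpha}$, so that $b_n\le n$ for large $n$. Choose $c_0>0$ with $C_1c_0<1/2-\rho$, and put $D=\lfloor c_0(D_n^*-1)\rfloor$. If $D<2$, then $D_n^*\le1+2/c_0$, and the lower bound $(mn)^{-1/2}$ suffices.

Otherwise $D\asymp D_n^*$, and the minimality of $D_n^*$ gives $1<D^D\le b_n^{c_0}$. The function $g$ of Lemma~\ref{hide} then satisfies
\[
D^{3/2}\|g\|_{C^1}\le b_n^{C_1c_0}\le b_n\wedge n^{C_1c_0}.
\]
Let $\epsilon=cD^{3/2}(mn)^{-1/2}$. Then \eqref{member} holds for $c\le c_K$, and $D^3\eta_n^2\|g\|_\infty^2\log n\to0$. The bound in Lemma~\ref{hide} is non-increasing in $\omega$ and has integral $\lesssim D^{-3}$. Lemma~\ref{info} therefore gives $\|\Sigma_g\|_{\Sigma_1}^2\lesssim mn/D^3$. By \eqref{kl}, $\mathrm{KL}\lesssim c^2$, so $\mathrm{KL}\le1/2$ for small $c$. This proves the lower bound. The two special cases follow from the definition of $D_n^*$.\qed

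\subsection{Proof of Theorem~\ref{dense}}

\emph{Step 1: lower bounds.} The bound $(mn)^{-1/2}$ was obtained after \eqref{kl}. For the other bounds we use the hypotheses \eqref{hyp} and let the statistician observe all $x_k(t_i)$. The innovations are independent, so
\[
\mathrm{KL}\le\frac{n\epsilon^2}2\sum_{k\ge1}\Big(\frac{\nu_k(g)}{\nu_k(1)}\Big)^2 .
\]
Fix a smooth $\varphi\ge0$ with support in $(1/2,1)$ and $\int\varphi=2$. For $1\le D\le n$ put
\[
p(x)=U(1-x)^2=\sum_{r=0}^{2D}p_rx^r,\qquad g(v)=\sum_{r=0}^{2D}p_r\,\varphi\Big(1-v-\frac r{2D}\Big).
\]
Then $g(\pm1)=0$ and $\av g=p(1)=1$. By \eqref{U}, $\|g\|_{C^1}\le C^D$ for an absolute constant $C$. Let $z=\lambda_k\Delta$. From \eqref{U} and $1-e^{-x}\ge x/(1+x)$ we obtain
\[
|\nu_k(g)|\le\Delta\,p(e^{-z/(2D)})\,e^{-z/2}\le\Delta\Big(1\wedge\frac{2(1+z)}{Dz}\Big)e^{-z/2},\qquad\nu_k(1)\ge\frac\Delta{1+2z}.
\]
Thus $|\nu_k(g)|/\nu_k(1)\lesssim1\wedge n/(Dk^2)$, and $\mathrm{KL}\lesssim\epsilon^2n^{3/2}D^{-1/2}$.

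For $\alpha<3/4$, take $D=\lfloor c_0\log n\rfloor$ with $c_0$ so small that $C^D\le n^{(3/4-\alpha)/2}$, and take $\epsilon=cn^{-3/4}D^{1/4}$. For $\alpha\ge3/4$, take $D=1$ and $\epsilon=cn^{-\alpha}$. In both cases, \eqref{member} and $\mathrm{KL}\le1/2$ hold for small $c$ and large $n$.

\emph{Step 2: aliasing.} As $\theta$ is known, $Y$ is observed on the grid. The discrete orthogonality of the sine functions gives, for $1\le k\le m$,
\[
\hat x_k(t):=\frac1{m+1}\sum_{j=1}^mY_t(y_j)\phi_k(y_j)=\sum_{l\in\mathcal A_k}\pm x_l(t),\qquad\mathcal A_k=\{l\ge1:\ l\equiv\pm k\bmod2(m+1)\}.
\]
The sets $\mathcal A_k$ are disjoint. The elements of $\mathcal A_k\setminus\{k\}$ exceed $m$, and the sum of $\lambda_l^{-1}$ over them is $\lesssim m^{-2}\le\Delta$. Hence
\begin{equation}\label{nu}
\bar\nu_k:=\sum_{l\in\mathcal A_k}\frac{1-q_l^2}{2\lambda_l}\asymp\sum_{l\in\mathcal A_k}\frac{1-q_l}{\lambda_l}\lesssim\Delta .
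\end{equation}

\emph{Step 3: the upper bound $n^{-3/4}(\log n)^{1/4}$ on $\mathcal P_0$.} Let $b=(12\theta_2\Delta\log n)^{1/2}$, which is below $1/2$ for large $n$, and let $k_n=\lfloor n^\rho\rfloor$. Define
\[
T_n=\frac1{\sqrt{\theta_2}}\sum_{k\le k_n}c_k\sum_{i,i'=1}^nd_2(i-i')\,\Delta_i\hat x_k\,\Delta_{i'}\hat x_k,\qquad c_k=\frac{2\sin(\pi kb)}{\pi k(1-b)} .
\]
We have $|c_k|\lesssim b\wedge k^{-1}$. We decompose the $k$th quadratic form as in the proof of Proposition~\ref{mean}.

By Assumption~\ref{class}(i), the part of $\Delta_i\hat x_k$ due to $\xi$ has $L^2$-norm
\[
\lesssim k^{-1}(1-q_k)q_k^{i-1}+m^{-1}q_m^{i-1}.
\]
This is $\lesssim\sqrt\Delta$, and its sum over $i$ is $\lesssim1/k$. The noise part has $L^2$-norm $\lesssim\sqrt\Delta$ by \eqref{nu}. Removing $\xi$ therefore costs $\mathcal O(\sqrt\Delta/k)$ in $L^1$. Extending the sum to $i,i'\in\Z$ costs $\mathcal O(\Delta)$, again by \eqref{nu}. After weighting with $c_k$, the total cost is at most $n^{-1+o(1)}$.

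The iterated integrals that result from It\^o's formula are orthogonal for different $k$, since the $\mathcal A_k$ are disjoint. As in Step 1 of the proof of Proposition~\ref{fluct}, the $k$th one has second moment
\[
\lesssim n\int_{-\pi}^\pi\hat d_2(\omega)^2\Big(\sum_{l\in\mathcal A_k}\frac{1-q_l^2}{2\lambda_l}\Upsilon(q_l,\omega)\Big)^2\d\omega\lesssim n\bar\nu_k^2\lesssim\Delta,
\]
where we used $\Upsilon\le4$. Their weighted sum has second moment $\lesssim\Delta\sum_kc_k^2\lesssim\Delta b\asymp n^{-3/2}\sqrt{\log n}$.

By \eqref{dk}, the remaining term is $\theta_2^{-1/2}\int_0^1w(v(s))\sigma_s^2\,\d s$, with $w(v)=\sum_{k\le k_n}c_k\sum_{l\in\mathcal A_k}q_l^{2-v}$. Poisson's summation formula reads
\[
\tfrac12+\sum_{k\ge1}\cos(\pi kx)e^{-\pi^2\theta_2k^2t}=\sum_{u\in\Z}G_t^0(x+2u).
\]
Integrating over $[-b,b]$ gives
\[
1-e^{-b^2/(4\theta_2t)}\le b+(1-b)\sum_{k\ge1}c_ke^{-\pi^2\theta_2k^2t}\le1 .
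\]
For $t=(2-v)\Delta\in[\Delta,3\Delta]$, the exponential on the left is at most $1/n$. Also $e^{-\lambda_0t}=1+\mathcal O(\Delta)$, and $\sum_{l>k_n}q_l$ decays faster than any power of $n$. Hence $w=1+\mathcal O(\Delta)$ uniformly. We conclude that $\E|T_n-IV_0|\lesssim n^{-3/4}(\log n)^{1/4}$.

\emph{Step 4: the upper bound $n^{-\alpha}+(mn)^{-1/2}$ on $\mathcal P_\alpha$.} Let $T_n'$ be the average of $\theta_2^{-1/2}\hat x_k(t_i)^2/\bar\nu_k$ over $1\le i\le n$ and $m/2<k\le m$. Write
\[
\hat x_k(t_i)=\sum_{l\in\mathcal A_k}\pm q_lx_l(t_{i-1})+V_{ik},\qquad V_{ik}=\sum_{l\in\mathcal A_k}\pm\int_{t_{i-1}}^{t_i}e^{-\lambda_l(t_i-s)}\sigma_s\,\d W_s^l .
\]
The first sum has second moment $\lesssim e^{-cm^2\Delta}\bar\nu_k$. Since $n\le m^{1/\rho}$ and $\rho>1/2$, dropping it changes $T_n'$ by $o((mn)^{-1/2})$ in $L^1$.

By It\^o's formula, $V_{ik}^2/\bar\nu_k$ is the sum of two terms. The first is the integral of $\sigma^2$ against a deterministic probability density on $[t_{i-1},t_i]$. It differs from $n\int_{t_{i-1}}^{t_i}\sigma_s^2\,\d s$ by at most $Kn^{-\alpha}$ in $L^1$. The second is a stochastic integral with second moment at most $2K^2$, and these integrals are orthogonal for distinct pairs $(i,k)$. Therefore $\E|T_n'-IV_0|\lesssim n^{-\alpha}+(mn)^{-1/2}$.\qed

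\end{document}
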